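\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\N{{\mathbb N}}
\def\P{{\mathbb P}}
\def\eps{\varepsilon}
\DeclareMathOperator{\FJ}{FJ}
\DeclareMathOperator{\st}{st}
\DeclareMathOperator{\Sym}{Sym}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{remark}{\bf Remark}

\begin{document}
\title{Polynomial-size Fritz John certificates for quadratic optimization with a fixed number of constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the minimization of a quadratic polynomial in $n$ variables under $m$ quadratic inequalities, with no convexity assumption.
Suppose that the minimum is attained.
We prove that the hierarchy of semidefinite relaxations strengthened with the Fritz John conditions is exact at order $2m+2$, independently of $n$, under a regularity condition that holds for generic Hessians and arbitrary lower-order terms.
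Linear growth in $m$ is necessary, and without regularity the order can grow linearly in $n$ already for $m=7$.
We then remove the regularity condition by perturbing the Fritz John conditions formally.
This expresses every attained minimum as the value of an explicit semidefinite program of size $(n+1)^{O(m)}$ whose data are affine functions of the input coefficients.
As a consequence, with no assumption at all, non-negativity of a quadratic on a set defined by $m$ quadratic inequalities is equivalent to the feasibility of a semidefinite program of this kind.
\end{abstract}
\tableofcontents

\section{Introduction}

\paragraph{The S-lemma.}
Let $f$ and $g_1$ be quadratic polynomials, with $g_1$ positive somewhere.
The S-lemma says that $f$ is non-negative wherever $g_1$ is if and only if $f-\lambda g_1$ is a sum of squares for some real $\lambda\ge0$ (see \cite{polik}).
This condition is a small semidefinite program that can be read off from the coefficients of $f$ and $g_1$.
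Its direct analogue for two or more constraints is false.
We ask whether some larger program, still of polynomial size and still read off from the coefficients, works for any fixed number of constraints.

\paragraph{Quadratic optimization.}
Let $n,m\ge1$, let $x=(x_1,\dots,x_n)$, and let $\R_d[x]$ be the space of real polynomials of degree at most $d$.
For $f,g_1,\dots,g_m\in\R_2[x]$ we study
\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x)\,,\qquad S(g):=\{x\in\R^n\,:\,g_j(x)\ge0\,,\ j=1,\dots,m\}\,,
\end{equation}
where $f^\star=+\infty$ if $S(g)$ is empty.
The case of two ellipsoids is the Celis--Dennis--Tapia problem \cite{cdt}, also called the two-trust-region subproblem.
Burer and Anstreicher \cite{burer} give strong semidefinite relaxations for it, together with instances on which these have a gap.

\paragraph{Algebraic algorithms.}
For fixed $m$, polynomial-time algorithms are known.
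Barvinok \cite{barvinok} tests homogeneous quadratic equations for nontrivial real solutions.
Grigoriev and Pasechnik \cite{gp} compute sample points of sets defined over a quadratic map, and Bienstock \cite{bienstock} approximates \eqref{eq:pop} when one constraint is an ellipsoid.
These algorithms rest on real algebraic geometry and do not provide a convex relaxation of \eqref{eq:pop}.

\paragraph{Finite convergence.}
Lasserre's hierarchy \cite{lasserre} consists of semidefinite relaxations whose size is polynomial in $n$ at each fixed order.
It need not be exact at any order.
Its optimal asymptotic rates have been announced in \cite{optimal}.
Under the Archimedean assumption and the classical optimality conditions, Huang \cite{huang} bounds the first exact order in terms of quantities that measure the conditioning of the instance.

Finite convergence can be enforced by adding first-order optimality conditions as constraints, as shown by Nie, Demmel, and Sturmfels \cite{nds}, Demmel, Nie, and Powers \cite{dnp}, and Nie \cite{niejac}.
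Mai \cite{maiexact} uses the Fritz John conditions, which require no constraint qualification.

\paragraph{Rates of finite convergence.}
In \cite{maicomplexity}, Mai bounds the order at which the Fritz John hierarchy with products of constraints becomes exact, assuming that $f$ takes finitely many values on the critical set of the constraints.
The bound is independent of the coefficients.
It is, however, a tower of exponentials in $n$ and $m$, even for quadratic data.
For problems over finite varieties, much smaller bounds are obtained by Hua and Qu \cite{huaqu} and, in terms of the regularity of the quotient algebra, by Baldi, Krick, and Mourrain \cite{bkm}.

\paragraph{Contribution.}
For quadratic data we prove the following.
\begin{enumerate}
\item If \eqref{eq:pop} has a minimizer and is \emph{regular} in the sense of Section \ref{sec:locus}, then the hierarchy of \cite{maiexact} is exact at order $2m+2$, without products of constraints (Theorem \ref{theo:pop.reg}).
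Regularity holds whenever the Hessians avoid a proper algebraic set.
It also holds if one constraint is an ellipsoid and the complex projective Fritz John locus is finite.
\item If \eqref{eq:pop} has a minimizer or is infeasible, then $f^\star$ is the value of an explicit semidefinite program of size $(n+1)^{O(m)}$ (Theorem \ref{theo:pop.all}).
The shape of this program depends only on $(n,m)$, and its data are affine functions of the coefficients of $f$ and $g$.
No compactness, constraint qualification, or genericity is needed.
\item For arbitrary quadratic data, $f\ge0$ on $S(g)$ if and only if a program of the same kind is feasible (Theorem \ref{theo:slemma}).
This answers the question raised above.
\item In the first result, the order must grow linearly with $m$ (Theorem \ref{theo:low.m}).
If regularity is replaced with the finiteness assumption of \cite{maicomplexity}, the order can grow linearly with $n$ when $m=7$ (Theorem \ref{theo:low.n}).
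\end{enumerate}
To our knowledge, the second result is new already for the Celis--Dennis--Tapia problem.
It has two limitations.
As in every relaxation built on optimality conditions, the constraints depend on $f$, so we do not describe a convex hull.
Moreover, the programs need not be strictly feasible, and we make no claim about the time needed to solve them.

Here is an outline of the proofs.
The Fritz John points are those at which an $(n+m)\times(m+1)$ matrix drops rank.
For quadratic data, $n$ of its rows are affine, and their contribution to the regularity of the determinantal ideal cancels against the number of variables.
In the regular case, every function on the Fritz John locus is therefore a polynomial of degree at most $2m$.
An arbitrary instance becomes regular after an infinitesimal perturbation.
We use the regularity bound only before passing to the limit, where it gives a small linear system for the equations satisfied by certain plane projections of the limit points.
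Positivity is then certified by sums of squares in two variables, where large degrees are affordable.

\paragraph{Origin of the ingredients.}
Faug\`ere, Safey El Din, and Spaenlehauer \cite{fss} observed, in their analysis of Gr\"obner bases, that generic quadratic critical point systems have regularity independent of $n$.
Spaenlehauer \cite{spaenlehauer} studied such systems through the Eagon--Northcott complex, and Lemma \ref{lem:EN} applies this method to the Fritz John matrix.
The minors of that matrix are essentially the equations of \cite{niejac}.
The passage from regularity to a degree bound follows the principle of \cite{huaqu,bkm}.
Infinitesimal deformations and separating linear forms are standard in algorithmic real algebraic geometry \cite{bpr,gp}.
Jibetean and Laurent \cite{jl} combine a numerical perturbation with semidefinite relaxations in the unconstrained case.
The way we absorb nilpotent terms comes from Nie \cite{niereal} and is also used in \cite{maicomplexity}.

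\paragraph{Organization.}
Section \ref{sec:preli} collects the algebraic tools.
Section \ref{sec:rep} proves the representation theorems, and Section \ref{sec:pop} applies them to quadratic optimization.
Section \ref{sec:low} contains the lower bounds.

\section{Preliminaries}\label{sec:preli}

Throughout, we write $g_0:=f$, while $g=(g_1,\dots,g_m)$.
We denote by $q_j$ the homogeneous part of degree two of $g_j$, which may be zero.

\subsection{Fritz John conditions and semidefinite relaxations}

Let $\bar\lambda=(\lambda_0,\dots,\lambda_m)$ and
\begin{equation}
h_{\FJ}=(h_1,\dots,h_{n+m+1}):=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j\,,\ \lambda_1g_1,\dots,\lambda_mg_m\,,\ 1-\sum_{j=0}^m\lambda_j^2\Big)\,.
\end{equation}
By the theorem of Fritz John \cite{john}, for every local minimizer $x$ of \eqref{eq:pop} there is $\bar\lambda\in\R^{m+1}$ with $h_{\FJ}(x,\bar\lambda)=0$.

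Let $\Sigma_k^2[\,\cdot\,]$ be the cone of sums of squares of polynomials of degree at most $k$ in the indicated variables.
Let $Q_k(g)[\,\cdot\,]$ consist of the sums $\sigma_0+\sum_{j=1}^m\sigma_jg_j$, where the $\sigma_j$ are sums of squares and each term has degree at most $2k$.
Let $I_k(h_{\FJ})$ consist of the sums $\sum_i\psi_ih_i$ with $\psi_i\in\R[x,\bar\lambda]$ and $\deg(\psi_ih_i)\le2k$.
The relaxation of order $k$ from \cite{maiexact} is
\begin{equation}\label{eq:rho}
\rho_k(f,g,h_{\FJ}):=\sup\{\gamma\in\R\,:\,f-\gamma\in Q_k(g)[x,\bar\lambda]+I_k(h_{\FJ})\}\,.
\end{equation}
Replacing $g$ in $Q_k(g)$ with the vector $\Pi g$ of all products of distinct constraints defines $\rho_k(f,\Pi g,h_{\FJ})$.
If \eqref{eq:pop} has a minimizer, evaluation at this point and its multipliers gives
\begin{equation}\label{eq:valid}
\rho_k(f,g,h_{\FJ})\le\rho_k(f,\Pi g,h_{\FJ})\le f^\star\,.
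\end{equation}

\subsection{Sum-of-squares representations in finite algebras}

The following fact is standard (compare \cite{laurentfinite}).

\begin{lemma}\label{lem:finite}
Let $A$ be a finite-dimensional commutative $\R$-algebra and $a_0,\dots,a_m\in A$.
Assume that $\varphi(a_0)>0$ for every $\R$-algebra homomorphism $\varphi:A\to\R$ with $\varphi(a_1),\dots,\varphi(a_m)\ge0$.
Then $a_0=\sigma_0+\sum_{j=1}^m\sigma_ja_j$ for some sums of squares $\sigma_j$ in $A$.
\end{lemma}
\begin{proof}
Since $A$ is a finite product of local algebras, we may assume that it is local.
Its maximal ideal is nilpotent, so an element whose residue is a nonzero square is itself a square.
If the residue field is $\C$, then $-1$ is a square, and $a_0=(\frac{a_0+1}2)^2-(\frac{a_0-1}2)^2$ is a sum of squares.
Otherwise let $\varphi:A\to\R$ be the residue map.
If $\varphi(a_0)>0$, then $a_0$ is a square.
If not, then $\varphi(a_j)<0$ for some $j\ge1$, and $a_0-ca_j$ is a square for large real $c$.
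\end{proof}

\subsection{Degree bound for the Fritz John locus}\label{sec:locus}

In this subsection the coefficients lie in a field $K$ of characteristic zero, and each of $g_0,\dots,g_m$ has degree $1$ or $2$.
Put $\iota:=0$ if all these degrees equal $2$, and $\iota:=1$ otherwise.
The first $n+m$ entries of $h_{\FJ}$ form the vector $\Phi(x)\bar\lambda$, where
\begin{equation}
\Phi:=\begin{bmatrix}
\nabla g_0&-\nabla g_1&\cdots&-\nabla g_m\\
0&g_1&&0\\
\vdots&&\ddots&\\
0&0&&g_m
\end{bmatrix}.
\end{equation}
Give row $i$ the weight $a_i:=0$ for $i\le n$ and $a_i:=1$ for $i>n$.
Give column $j\in\{0,\dots,m\}$ the weight $b_j:=\deg(g_j)-1$.
The entry $(i,j)$ has degree at most $a_i+b_j$, and we homogenize it to exactly this degree with a new variable $x_0$.
Let $J$ be the ideal of $T:=K[x_0,x]$ generated by the maximal minors of the resulting matrix.
Its zero set $Z$ in $\P^n$, over the algebraic closure of $K$, is the \emph{projective Fritz John locus}.

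For $K=\R$, we call $(f,g)$ \emph{regular} if all $g_j$ have degree $1$ or $2$, the set $Z$ is finite, and every real point $(0:\omega)\in Z$ satisfies $q_j(\omega)<0$ for some $j\ge1$.
The last requirement is automatic if some $q_j$ with $j\ge1$ is negative definite.
If $Z$ does not meet the hyperplane $x_0=0$, then $Z$ is finite and both requirements on $Z$ hold.

\begin{lemma}\label{lem:EN}
The following statements hold:
\begin{enumerate}
\item If $F\in J$ is a form of degree $e$, then $F(1,x)=\sum_i\psi_ih_i$ with $\psi_i\in K[x,\bar\lambda]$ and $\deg(\psi_ih_i)\le e+2+\iota$.
\item Assume that $Z$ is finite, and let $\ell_0\in T$ be a linear form with no zero on $Z$.
Put $A:=T/(J,\ell_0-1)$.
Then the natural map $(T/J)_e\to A$ is injective for all $e\ge0$ and bijective for $e\ge2m-\iota$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Delta$ be the minor of $\Phi$ on a set $I$ of $m+1$ rows.
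The corresponding generator of $J$ has degree $w=\sum_{i\in I}a_i+\sum_jb_j$.
Cramer's rule gives $\Delta\lambda_j=\sum_{i\in I}C_{ij}h_i$, where the cofactor $C_{ij}$ has degree at most $w-a_i-b_j$.
Hence
\[
\Delta=\Delta\,h_{n+m+1}+\sum_{j=0}^m\sum_{i\in I}\lambda_jC_{ij}h_i\,.
\]
As $\deg h_i\le a_i+2$ for $i\in I$, every term has degree at most $w+2+\iota$.
Writing $F$ as a homogeneous combination of the generators proves the first statement.

The second statement is trivial if $J=T$, so assume that $J$ is proper.
The transposed homogenized matrix is a graded map
\[
\mathcal F:=\bigoplus_{i=1}^{n+m}T(-a_i)\longrightarrow\mathcal G:=\bigoplus_{j=0}^mT(b_j)\,.
\]
We use the theorem of Eagon and Northcott \cite{en}, \cite[Theorem A2.10]{eisenbud}:
if the ideal $J$ of maximal minors has codimension at least $\operatorname{rank}\mathcal F-\operatorname{rank}\mathcal G+1=n$, then $T/J$ has a graded free resolution of length $n$ whose last module is
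\[
\textstyle\bigwedge^{n+m}\mathcal F\otimes\bigwedge^{m+1}\mathcal G^*\otimes(\Sym^{n-1}\mathcal G)^*\,.
\]
The hypothesis holds because $Z$ is finite.
The generators of this last module have degrees at most
\begin{equation}\label{eq:shift}
\sum_ia_i+\sum_jb_j+(n-1)\max_jb_j\le m+(m+1-\iota)+(n-1)=n+2m-\iota\,.
\end{equation}
By the Auslander--Buchsbaum formula, $T/J$ has depth at least one.
It is thus Cohen--Macaulay of dimension one, and the parameter $\ell_0$ is not a zero divisor on it.
Since $A$ is the degree zero part of $(T/J)[1/\ell_0]$, this proves injectivity.

Reducing the resolution modulo $\ell_0$ gives a free resolution of the Artinian ring $B:=T/(J,\ell_0)$ over the polynomial ring $T/(\ell_0)$, which has $n$ variables.
Over this ring, $\operatorname{Tor}_n(B,K)$ is the socle of $B$ with degrees raised by $n$.
By \eqref{eq:shift}, the socle lies in degrees at most $2m-\iota$, so $B$ vanishes in all higher degrees.
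Thus multiplication by $\ell_0$ maps $(T/J)_e$ onto $(T/J)_{e+1}$ for $e\ge2m-\iota$, which proves surjectivity.
\end{proof}

\subsection{Generic Hessians}

Define the positive definite forms
\begin{equation}
r_j(x):=\sum_{i=1}^ni^jx_i^2\,,\qquad j=0,\dots,m\,.
\end{equation}

\begin{lemma}\label{lem:generic}
There is a polynomial $\Psi$ with rational coefficients on the space of $(m+1)$-tuples of quadratic forms such that $\Psi(r_0,\dots,r_m)\ne0$ and, over every field of characteristic zero, $\Psi(q_0,\dots,q_m)\ne0$ implies that all $g_j$ have degree $2$ and that $Z$ does not meet $x_0=0$.
In particular, real data with $\Psi(q_0,\dots,q_m)\ne0$ are regular.
\end{lemma}
\begin{proof}
Call $(q_0,\dots,q_m)$ bad if there are $x\ne0$ and $\bar\lambda\ne0$ over the algebraic closure with
\begin{equation}\label{eq:infinity}
\lambda_0\nabla q_0(x)=\sum_{j=1}^m\lambda_j\nabla q_j(x)\,,\qquad\lambda_jq_j(x)=0\,,\quad j=1,\dots,m\,.
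\end{equation}
A tuple containing a zero form is bad.
If no form is zero, the tuple is bad exactly when $Z$ meets $x_0=0$.
By projective elimination, the bad tuples form an algebraic set defined over $\mathbb Q$.
It remains to show that $(r_0,\dots,r_m)$ is not bad.

Suppose that \eqref{eq:infinity} holds for this tuple.
Let $X:=\{i:x_i\ne0\}$ and $Y:=\{j\ge1:\lambda_j\ne0\}$.
Every $i\in X$ is a positive root of the nonzero polynomial $\lambda_0-\sum_{j\in Y}\lambda_jt^j$.
By Descartes' rule, a nonzero polynomial with at most $k$ terms has at most $k-1$ positive roots.
Equivalently, all square submatrices of $(i^j)$ are nonsingular, so the same count holds for positive integer roots over any field of characteristic zero.
Therefore $|X|\le|Y|$.
The equations $\sum_{i\in X}i^jx_i^2=0$, $j\in Y$, now force $x=0$, a contradiction.
\end{proof}

\subsection{Limits of linear spaces}

Order the field $\R(\eps)=\R(\eps_0,\eps_1)$ so that $\eps_0$ is a positive infinitesimal and $0<\eps_1<\eps_0^k$ for all $k\in\N$.
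Let $\mathbf R$ be its real closure and $\mathbf C:=\mathbf R(\sqrt{-1})$.
An element $z\in\mathbf C$ is \emph{bounded} if $|z|\le k$ for some $k\in\N$.
It then differs by an infinitesimal from a unique complex number $\st(z)$.
The map $\st$ is a ring homomorphism on the bounded elements and commutes with conjugation.
We apply these notions to vectors and polynomials coefficientwise.

For $D\in\N$, consider the monomial ideal
\begin{equation}
\mathfrak m_D:=(\eps_0^{D+1}\eps_1^D\,,\ \eps_1^{D+1})\,.
\end{equation}
A polynomial $p\in\R[\eps]$ lies in $\mathfrak m_D$ if and only if $p/(\eps_0\eps_1)^D$ is infinitesimal.
The next lemma expresses the passage to the limit by linear equations over $\R$.

\begin{lemma}\label{lem:limit}
Let $M$ be a matrix with $D$ rows whose entries are real affine functions of $\eps$.
Let $\tilde p$ be a bounded vector in the column space of $M$ over $\mathbf C$, and assume that $p:=\st(\tilde p)$ is real.
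Then there is a vector $v$ over $\R[\eps]$ of degree at most $3D$ with
\[
Mv\equiv(\eps_0\eps_1)^Dp\pmod{\mathfrak m_D}\,.
\]
\end{lemma}
\begin{proof}
We may assume $M\ne0$ and, after deleting columns, that the columns of $M$ are independent.
Choose a set $I$ of rows for which the maximal minor $\Delta=\det M_I$ has the largest absolute value.
By Cramer's rule, the entries of $MM_I^{-1}$ have absolute value at most one.
Since $\tilde p=MM_I^{-1}\tilde p_I$, we get $\st(MM_I^{-1}p_I)=p$.

The vector $v_0:=\Delta M_I^{-1}p_I$ has entries in $\R[\eps]$ of degree less than $D$, and $\st(Mv_0/\Delta)=p$.
Let $c\,\eps_0^\alpha\eps_1^\beta$ be the dominant term of $\Delta$, so that $\alpha,\beta\le D$.
Then $v:=c^{-1}\eps_0^{D-\alpha}\eps_1^{D-\beta}v_0$ has degree at most $3D$ and satisfies $\st(Mv/(\eps_0\eps_1)^D)=p$.
This is the required congruence.
\end{proof}

\section{Explicit bounds for representations based on the Fritz John conditions}\label{sec:rep}

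\subsection{The regular case}

\begin{theorem}\label{theo:rep.reg}
Let $f,g_1,\dots,g_m\in\R_2[x]$.
Assume that $(f,g)$ is regular and that $f$ is positive on $S(g)$.
Then
\[
f\in Q_{2m+1}(g)[x]+I_{2m+2}(h_{\FJ})\,.
\]
\end{theorem}
\begin{proof}
Choose a real linear form $\ell_0$ with no zero on the finite set $Z$, and let $A$ be as in Lemma \ref{lem:EN}.
Put $\kappa:=2m-\iota$ and $G_j:=x_0^2g_j(x/x_0)$ for $j=0,\dots,m$.

The homomorphisms $A\to\R$ are the evaluations at the real points of $Z$, normalized by $\ell_0=1$.
Take such a point $(x_0,x)$ at which $G_1,\dots,G_m$ are non-negative.
Regularity gives $x_0\ne0$.
Then $x/x_0\in S(g)$, so $x_0^{2\kappa}G_0$ is positive at this point.
By Lemma \ref{lem:finite},
\[
x_0^{2\kappa}G_0=\sigma_0+\sum_{j=1}^m\sigma_jG_j\quad\text{in }A\,,
\]
with sums of squares $\sigma_j$.
By the surjectivity in Lemma \ref{lem:EN}, we can represent $\sigma_0$ by a sum of squares of forms of degree $\kappa+1$, and the other $\sigma_j$ by sums of squares of forms of degree $\kappa$.
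By the injectivity, the difference of the two sides is then a form of degree $2\kappa+2$ in $J$.

Now set $x_0=1$.
The right-hand side becomes an element of $Q_{\kappa+1}(g)[x]$.
By the first statement of Lemma \ref{lem:EN}, the difference becomes a combination of the $h_i$ with terms of degree at most $2\kappa+4+\iota\le4m+4$.
\end{proof}

\subsection{The general case}\label{sec:general}

Let now $f,g_1,\dots,g_m\in\R_2[x]$ be arbitrary.
Denote by $h^\eps=(h_1^\eps,\dots,h_{n+m+1}^\eps)$ the vector $h_{\FJ}$ of the perturbed data
\begin{equation}\label{eq:perturbed}
f+\eps_0r_0\,,\qquad g_1+\eps_1r_1\,,\ \dots\,,\ g_m+\eps_1r_m\,.
\end{equation}
Set
\begin{equation}\label{eq:parameters}
\nu:=\binom{n+2m}{2m}\,,\qquad E:=8\nu^2\,,\qquad D:=\binom{n+3m+8}{2m+7}\binom{E+3}{2}\,,
\end{equation}
and
\[
\ell_t(x):=x_1+tx_2+\dots+t^{n-1}x_n\,,\qquad t=1,\dots,n\nu^2\,.
\]
Let $s$ and $u$ be two new scalar variables.
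Let $\mathcal V$ be the space of real polynomials of degree at most $2m+4$ in $(x,\bar\lambda)$ and at most $E$ in $(s,u)$.
Let $\mathcal W$ be the analogous space with the bounds $2m+7$ and $E+1$, so that $\dim\mathcal W=D$.

For $j=0,\dots,m$, we define $\mathcal L_{t,j}$ as the linear space of all $P\in\R_E[s,u]$ that satisfy a congruence
\begin{equation}\label{eq:L}
(\eps_0\eps_1)^DP\equiv\sum_{i=1}^{n+m+1}\psi_ih_i^\eps+\psi'\,(s-\ell_t(x))+\psi''\,(u-g_j(x))\pmod{\mathfrak m_D}\,,
\end{equation}
where $\psi_i,\psi',\psi''$ are polynomials in $\eps$ of degree at most $3D$ with coefficients in $\mathcal V$.
Note that \eqref{eq:L} is a finite system of linear equations over $\R$.
No numerical value is assigned to $\eps$.

Finally, take variables $s_1,\dots,s_{n\nu^2}$ and $u_0,\dots,u_m$, which stand for the $\ell_t(x)$ and the $g_j(x)$.
Let $\mathcal C(f,g)$ be the convex cone of all polynomials
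\begin{equation}\label{eq:cone}
\sum_{t=1}^{n\nu^2}\Big(\sum_{j=0}^m\big(\sigma_{t,j}(s_t,u_j)+P_{t,j}(s_t,u_j)\big)+\sum_{j=1}^m\tau_{t,j}(s_t)\,u_j\Big)
\end{equation}
with $\sigma_{t,j}\in\Sigma^2_{E/2}[s,u]$, $P_{t,j}\in\mathcal L_{t,j}$, and $\tau_{t,j}\in\Sigma^2_\nu[s]$.

\begin{theorem}\label{theo:rep.all}
Let $f,g_1,\dots,g_m\in\R_2[x]$ and $\gamma\in\R$.
If $f>\gamma$ on $S(g)$, which may be empty, then $u_0-\gamma\in\mathcal C(f,g)$.
\end{theorem}
\begin{proof}
\emph{Step 1: the perturbed locus.}
The real polynomial
\[
\Psi(r_0+\eta_0q_0\,,\ r_1+\eta_1q_1\,,\ \dots\,,\ r_m+\eta_1q_m)
\]
in $(\eta_0,\eta_1)$ is nonzero at the origin.
Hence it does not vanish at the algebraically independent pair $(1/\eps_0,1/\eps_1)$.
Rescaling the polynomials \eqref{eq:perturbed} only rescales the columns of their matrix $\Phi$.
By Lemma \ref{lem:generic}, these polynomials have degree $2$, and their projective Fritz John locus over $\mathbf C$ does not meet $x_0=0$.

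Let $J^\eps\subset\mathbf C[x]$ be the ideal of maximal minors of their matrix $\Phi$, and put $A:=\mathbf C[x]/J^\eps$.
Lemma \ref{lem:EN}, with $\ell_0=x_0$ and $\iota=0$, gives:
\begin{enumerate}
\item[(a)] every element of $A$ has a representative of degree at most $2m$, so $\delta:=\dim A\le\nu$;
\item[(b)] every element of $J^\eps$ of degree at most $2m+2$ is a combination of the $h_i^\eps$ with multipliers in $\mathbf C[x,\bar\lambda]$ of degree at most $2m+4$.
\end{enumerate}

\emph{Step 2: a separating form.}
Let $z_1,\dots,z_\delta\in\mathbf C^n$ be the zeros of $J^\eps$, each repeated according to the dimension of its local factor of $A$.
Put
\[
\Gamma:=\{\st(z_i)\,:\,z_i\text{ is bounded}\}\subset\C^n\,.
\]
The generators of $J^\eps$ have coefficients in $\mathbf R$, so $\Gamma$ is stable under conjugation.
For each unbounded $z_i$, divide $z_i$ by a coordinate of largest absolute value, and let $\omega_i\ne0$ be the standard part of the result.

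There are at most $\nu^2$ vectors among the $\omega_i$ and the differences of two distinct points of $\Gamma$, taken up to sign.
Each of them is annihilated by $\ell_t$ for at most $n-1$ values of $t$.
We can thus fix $t\in\{1,\dots,n\nu^2\}$ such that $\ell:=\ell_t$ annihilates none of them.
Then $\ell$ is injective on $\Gamma$, and $\ell(z_i)$ is unbounded whenever $z_i$ is.

\emph{Step 3: elimination with bounded degree in $(x,\bar\lambda)$.}
Fix $j\in\{0,\dots,m\}$.
For $c\le E$, let $\mathcal I_c$ be the set of sums
\begin{equation}\label{eq:map}
\sum_i\psi_ih_i^\eps+\psi'\,(s-\ell)+\psi''\,(u-g_j)
\end{equation}
whose multipliers lie in $\mathcal V\otimes_\R\mathbf C$ and have degree at most $c$ in $(s,u)$.
We claim that
\begin{equation}\label{eq:elim}
\tilde P\in\mathbf C[s,u]\,,\quad\deg\tilde P\le E\,,\quad\tilde P(\ell,g_j)\in J^\eps\quad\Longrightarrow\quad\tilde P\in\mathcal I_E\,.
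\end{equation}
For every monomial $\mu$ in $(s,u)$, use (a) to choose a representative $N_\mu\in\mathbf C[x]$ of $\mu(\ell,g_j)$ of degree at most $2m$, with $N_1=1$.
We show by induction that $\mu-N_\mu\in\mathcal I_{\deg\mu}$ whenever $\deg\mu\le E$.
Indeed,
\[
u\mu-N_{u\mu}=u\,(\mu-N_\mu)+N_\mu\,(u-g_j)+(g_jN_\mu-N_{u\mu})\,.
\]
The last bracket lies in $J^\eps$ and has degree at most $2m+2$, so it belongs to $\mathcal I_0$ by (b).
The same computation applies to $s\mu$, with $\ell$ in place of $g_j$.

Write $\tilde P=\sum_\mu c_\mu\mu$.
Then $\tilde P-\sum_\mu c_\mu N_\mu\in\mathcal I_E$.
The polynomial $\sum_\mu c_\mu N_\mu$ lies in $J^\eps$ and has degree at most $2m$, so it belongs to $\mathcal I_0$ by (b).
This proves \eqref{eq:elim}.

\emph{Step 4: passage to the limit.}
Let $w\in\R_{3\nu}[s,u]$ vanish at $(\ell(z),g_j(z))$ for all $z\in\Gamma$.
We claim that
\begin{equation}\label{eq:absorb}
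\eta+w\in\Sigma^2_{E/2}[s,u]+\mathcal L_{t,j}\qquad\text{for every real }\eta>0\,.
\end{equation}
Let $\delta'$ be the number of indices $i$ with $z_i$ bounded, and put
\[
\tilde P:=w^{2\nu-\delta'}\prod_{z_i\text{ bounded}}\big(w-w(\ell(z_i),g_j(z_i))\big)\prod_{z_i\text{ unbounded}}\Big(1-\frac{s}{\ell(z_i)}\Big)\,.
\]
Its degree is at most $6\nu^2+\nu\le E$.
In a local factor of $A$ of dimension $k$, the $k$-th power of the maximal ideal is zero, and at least $k$ factors of $\tilde P(\ell,g_j)$ lie in that ideal.
Hence $\tilde P(\ell,g_j)\in J^\eps$, and $\tilde P\in\mathcal I_E$ by \eqref{eq:elim}.

The constants $w(\ell(z_i),g_j(z_i))$ and $1/\ell(z_i)$ that occur in $\tilde P$ are infinitesimal.
So $\tilde P$ is bounded and $\st(\tilde P)=w^{2\nu}$.
In the monomial bases of $\mathcal V^{n+m+3}$ and $\mathcal W$, the map \eqref{eq:map} has a matrix with $D$ rows and entries affine in $\eps$.
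Lemma \ref{lem:limit} therefore yields $w^{2\nu}\in\mathcal L_{t,j}$.

For large real $c$, the univariate polynomial $\eta+y+cy^{2\nu}$ is non-negative, hence a sum of squares.
Now \eqref{eq:absorb} follows from $\eta+w=(\eta+w+cw^{2\nu})-cw^{2\nu}$.

\emph{Step 5: the certificate.}
Let $\chi(s):=\prod_{z\in\Gamma}(s-\ell(z))$.
For $j=0,\dots,m$, let $\pi_j(s)$ be the polynomial of degree less than $|\Gamma|$ with $\pi_j(\ell(z))=g_j(z)$ for all $z\in\Gamma$.
(If $\Gamma$ is empty, then $\chi=1$ and $\pi_j=0$.)
These polynomials are real because $\Gamma$ is stable under conjugation.
If $\ell(z)$ is real for some $z\in\Gamma$, then $\ell(z)=\ell(\bar z)$, so $z$ is real.

Choose $\gamma'>\gamma$ such that $f>\gamma'$ on the finite set $\Gamma\cap S(g)$.
Then $\pi_0>\gamma'$ at every real root of $\chi$ at which $\pi_1,\dots,\pi_m$ are non-negative.
Lemma \ref{lem:finite}, applied to $\R[s]/(\chi)$, gives $\tau_0,\dots,\tau_m\in\Sigma^2_{\nu-1}[s]$ with
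\[
\pi_0-\gamma'\equiv\tau_0+\sum_{j=1}^m\tau_j\pi_j\pmod\chi\,.
\]
Define
\[
w_0(s,u):=u-\gamma'-\tau_0-\sum_{j=1}^m\tau_j\pi_j\,,\qquad w_j(s,u):=\tau_j\,(\pi_j-u)\,,\quad j=1,\dots,m\,.
\]
Each $w_j$ has degree at most $3\nu$ and vanishes at $(\ell(z),g_j(z))$ for all $z\in\Gamma$.
With $\eta:=(\gamma'-\gamma)/(m+1)$, we have
\[
u_0-\gamma=\tau_0(s_t)+\sum_{j=1}^m\tau_j(s_t)\,u_j+\sum_{j=0}^m\big(\eta+w_j(s_t,u_j)\big)\,.
\]
By \eqref{eq:absorb}, the right-hand side is of the form \eqref{eq:cone}.
\end{proof}

\section{Exact quadratic optimization based on the Fritz John conditions}\label{sec:pop}

\subsection{The regular case}

\begin{theorem}\label{theo:pop.reg}
Let $f,g_1,\dots,g_m\in\R_2[x]$.
Assume that problem \eqref{eq:pop} has a global minimizer and that $(f,g)$ is regular.
Then
\[
\rho_{2m+2}(f,g,h_{\FJ})=f^\star\,.
\]
\end{theorem}
\begin{proof}
Subtracting a constant from $f$ changes neither $h_{\FJ}$ nor regularity.
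For every $\gamma<f^\star$, Theorem \ref{theo:rep.reg} applied to $f-\gamma$ shows that $\gamma$ is feasible in \eqref{eq:rho} with $k=2m+2$.
The opposite inequality is \eqref{eq:valid}.
\end{proof}

\begin{remark}
The Fritz John equations are essential here.
Take $f=x_1^2+3x_1x_2+x_2^2$ and $g=(x_1,x_2)$, so that $f^\star=0$.
The principal minors of the Hessian are nonzero, so the instance is regular (see the proof of Theorem \ref{theo:low.m}).
In an identity $f-\gamma=\sigma_0+\sigma_1x_1+\sigma_2x_2$, the leading forms of the terms are non-negative on the quadrant and cannot cancel.
Hence $\sigma_1$ and $\sigma_2$ are constant, and $f$ would be positive semidefinite, which it is not.
Every relaxation without $h_{\FJ}$ thus has value $-\infty$.
\end{remark}

\subsection{The general case}

We first check that the equations in $\mathcal L_{t,j}$ do not cut off all minimizers.

\begin{lemma}\label{lem:sound}
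Let $f,g_1,\dots,g_m\in\R_2[x]$.
If problem \eqref{eq:pop} has a global minimizer, then it has a global minimizer $x^\star$ such that $P(\ell_t(x^\star),g_j(x^\star))=0$ for all $t$, $j$, and $P\in\mathcal L_{t,j}$.
\end{lemma}
\begin{proof}
Let $\hat x$ be a global minimizer, and let $B$ be the closed ball of radius $\|\hat x\|+1$ about the origin.
Recall that $r_0=\|x\|^2$.
For $\alpha,\beta\in(0,1]$, let $x_{\alpha,\beta}$ minimize $f+\alpha r_0$ on the compact set
\[
\{x\in B\,:\,g_j(x)+\beta r_j(x)\ge0\,,\ j=1,\dots,m\}\,,
\]
which contains $\hat x$.
For fixed $\alpha$, let $\beta\to0$ along a sequence on which $x_{\alpha,\beta}$ converges to a point $x_\alpha$.
Then $x_\alpha\in S(g)$ and
\[
f(x_\alpha)+\alpha\|x_\alpha\|^2\le f^\star+\alpha\|\hat x\|^2\,.
\]
As $f(x_\alpha)\ge f^\star$, we get $\|x_\alpha\|\le\|\hat x\|$.
The same inequality shows that $x_\alpha$ converges to a global minimizer $x^\star$ along some sequence $\alpha\to0$.

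For small $\beta$ in the chosen sequence, $x_{\alpha,\beta}$ is interior to $B$.
It is then a local minimizer for the data \eqref{eq:perturbed} with $\eps=(\alpha,\beta)$, so $h^\eps(x_{\alpha,\beta},\bar\lambda)=0$ for some unit vector $\bar\lambda$.

Let $P\in\mathcal L_{t,j}$.
Write \eqref{eq:L} as a polynomial identity with a remainder $\eps_0^{D+1}\eps_1^D\theta_0+\eps_1^{D+1}\theta_1$.
Evaluate it at $\eps=(\alpha,\beta)$, at $(x_{\alpha,\beta},\bar\lambda)$, and at $s=\ell_t(x_{\alpha,\beta})$, $u=g_j(x_{\alpha,\beta})$.
All these arguments stay in a fixed compact set, so there is a constant $C$, independent of $\alpha$ and $\beta$, with
\[
|P(\ell_t(x_{\alpha,\beta}),g_j(x_{\alpha,\beta}))|\le C\,(\alpha+\beta\alpha^{-D})\,.
\]
Let first $\beta\to0$ and then $\alpha\to0$.
\end{proof}

The \emph{size} of a semidefinite program is the total number of its scalar unknowns and linear equations.

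\begin{theorem}\label{theo:pop.all}
Let $f,g_1,\dots,g_m\in\R_2[x]$, and set
\begin{equation}\label{eq:sdp}
\varrho(f,g):=\sup\{\gamma\in\R\,:\,u_0-\gamma\in\mathcal C(f,g)\}\,.
\end{equation}
Then the following statements hold:
\begin{enumerate}
\item Problem \eqref{eq:sdp} is a semidefinite program of size at most $(n+1)^{cm}$, for an absolute constant $c$.
Its shape depends only on $(n,m)$, and its data are affine functions, with integer coefficients, of the coefficients of $f$ and $g$.
\item If problem \eqref{eq:pop} has a global minimizer or is infeasible, then $\varrho(f,g)=f^\star$.
\end{enumerate}
\end{theorem}
\begin{proof}
The unknowns are $\gamma$, the Gram matrices of the $\sigma_{t,j}$ and $\tau_{t,j}$, the coefficients of the $P_{t,j}$, and the coefficients of the multipliers in \eqref{eq:L}.
The equations come from comparing coefficients between $u_0-\gamma$ and \eqref{eq:cone}, and in one copy of \eqref{eq:L} for each pair $(t,j)$.
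Their number and the number of unknowns are bounded by a fixed polynomial in $n$, $m$, $\nu$, and $D$.
By \eqref{eq:parameters} and the estimate $\binom Nk\le(3N/k)^k$, each of these quantities is $(n+1)^{O(m)}$.
The input enters only through $h^\eps$ and $u-g_j$, whose coefficients are integer affine functions of it.
This proves the first statement.

Theorem \ref{theo:rep.all} gives $\varrho(f,g)\ge f^\star$, which settles the infeasible case.
If there is a minimizer, take $x^\star$ from Lemma \ref{lem:sound}.
Every polynomial \eqref{eq:cone} is non-negative at the point $s_t=\ell_t(x^\star)$, $u_j=g_j(x^\star)$.
Hence every feasible $\gamma$ satisfies $\gamma\le f(x^\star)=f^\star$.
\end{proof}

\begin{remark}
In particular, every instance of the Celis--Dennis--Tapia problem has the same value as a semidefinite program of size polynomial in $n$.
This includes instances with infinitely many minimizers and instances at which the Karush--Kuhn--Tucker conditions fail.
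\end{remark}

\begin{remark}\label{rem:lift}
Theorem \ref{theo:pop.all} extends to the setting of \cite{gp}, where the objective and the $m$ constraints are polynomials of degree at most $d$ in $k$ quadratics $p_1(x),\dots,p_k(x)$.
Introduce variables $y_\alpha$ for $\alpha\in\N^k$ with $0<|\alpha|\le d$, put $y_0:=1$, and let $e_i$ be the unit vectors of $\N^k$.
With all sums over $\alpha$ restricted to $|\alpha|<d$, impose the quadratic constraints
\begin{gather*}
\theta_i=p_i(x)\,,\qquad b_i=\sum_\alpha y_\alpha y_{\alpha+e_i}\,,\qquad c=\sum_\alpha y_\alpha^2\,,\qquad w=\sum_i\theta_i^2\,,\\
\sum_{i,\alpha}y_{\alpha+e_i}^2-2\sum_i\theta_ib_i+wc\le0\,.
\end{gather*}
They amount to $4k+5$ inequalities.
The last one says that $\sum_{i,\alpha}(y_{\alpha+e_i}-\theta_iy_\alpha)^2\le0$, so $y_\alpha=\theta^\alpha$.
The original data become affine in $y$.
For fixed $k$ and $m$, an attained minimum is thus the value of a semidefinite program of size polynomial in both $n$ and $d$.
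\end{remark}

\subsection{An S-lemma for a fixed number of constraints}

\begin{theorem}\label{theo:slemma}
Let $f,g_1,\dots,g_m\in\R_2[x]$ be arbitrary.
Then the following statements hold:
\begin{enumerate}
\item $S(g)=\emptyset$ if and only if $u_0-1\in\mathcal C(0,g)$.
\item $f\ge0$ on $S(g)$ if and only if $u_0-1\in\mathcal C(0,g')$, where $g':=(g,\,-f-y^2,\,yz-1)$ is a system in the $n+2$ variables $(x,y,z)$.
\end{enumerate}
Both conditions are semidefinite feasibility problems of size $(n+1)^{O(m)}$ whose data are affine in the coefficients of $f$ and $g$.
\end{theorem}
\begin{proof}
If $S(g)$ is empty, apply Theorem \ref{theo:rep.all} with objective $0$ and $\gamma=1$.
Otherwise the zero objective attains its minimum, and Theorem \ref{theo:pop.all} gives $\varrho(0,g)=0<1$.
For the second statement, observe that a point $x\in S(g)$ extends to a point of $S(g')$ if and only if $f(x)+y^2\le0$ for some $y\ne0$, that is, if and only if $f(x)<0$.
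\end{proof}

\section{Lower bounds on the order of finite convergence}\label{sec:low}

\subsection{The regular case}

We use the functional of Grigoriev \cite{grigoriev} and Laurent \cite{laurentcut}.
For odd $p\ge3$, there is a linear functional $L$ on $\R[\xi_1,\dots,\xi_p]/(\xi_1^2-1,\dots,\xi_p^2-1)$ such that, with $\Xi:=\xi_1+\dots+\xi_p$,
\begin{equation}\label{eq:knapsack}
L(1)=1\,,\qquad L(v^2)\ge0\ \text{ if }\deg v\le\tfrac{p-1}2\,,\qquad L(\Xi\,v)=0\ \text{ if }\deg v\le p-2\,.
\end{equation}

\begin{theorem}\label{theo:low.m}
Let $m\ge6$ with $m\equiv2\pmod4$, and let $n\ge m$.
There is a regular instance of \eqref{eq:pop} with a global minimizer such that $\rho_k(f,g,h_{\FJ})<f^\star$ for all $k\le(m-2)/4$.
\end{theorem}
\begin{proof}
Put $p:=m/2$, and name the first $m$ variables $y_1,\dots,y_p,z_1,\dots,z_p$.
Take the constraints $y_i\ge0$ and $z_i\ge0$.
For $c>0$, let
\[
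f:=\sum_{i=1}^p(y_i+z_i-1)^2+c\sum_{i=1}^py_iz_i+\Big(\sum_{i=1}^p(y_i-z_i)\Big)^2+\sum_{i>m}x_i^2\,.
\]
On $S(g)$, this function is non-negative and coercive.
A zero would have $\{y_i,z_i\}=\{0,1\}$ for all $i$ and $\sum_i(y_i-z_i)=0$, which is impossible for odd $p$.
So the minimum is attained and $f^\star>0$.

Let $H$ be the Hessian of $f$.
Consider a principal minor of $H$ whose index set contains exactly $e$ complete pairs $\{y_i,z_i\}$.
The coefficient of $c^{2e}$ in this minor is, up to sign, the principal minor on the remaining indices.
That submatrix is positive definite.
We can therefore choose $c$ so that no principal minor of $H$ vanishes.

A point $(0:x)\in Z$ would come with $\bar\lambda\ne0$ such that $\lambda_0Hx=(\lambda_1,\dots,\lambda_m,0,\dots,0)$ and $\lambda_ix_i=0$ for $1\le i\le m$.
Then $\lambda_0\ne0$, so $Hx$ vanishes on the support of $x$, contrary to the choice of $c$.
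Thus the instance is regular.

Suppose that $\gamma$ is feasible in \eqref{eq:rho} for some $k\le(p-1)/2=(m-2)/4$.
In its certificate, substitute $y_i=(1+\xi_i)/2$, $z_i=(1-\xi_i)/2$, $x_i=0$ for $i>m$, and $\lambda_0=(1+c^2p)^{-1/2}$.
Substitute $\lambda_0cz_i$ for the multiplier of $y_i\ge0$, and $\lambda_0cy_i$ for the multiplier of $z_i\ge0$.

Modulo $\xi_i^2=1$, the polynomial $f$ becomes $\Xi^2$, the first $m$ entries of $h_{\FJ}$ become $\pm2\lambda_0\Xi$, and all other entries vanish.
The first $m$ entries are quadratic in $(x,\bar\lambda)$, so their multipliers have degree at most $2k-2\le p-2$.
A term $y_iv^2$ with $\deg v\le k-1$ becomes $(y_iv)^2$, and likewise for $z_i$.
Applying $L$ and using \eqref{eq:knapsack} gives $-\gamma\ge0$.
Hence $\rho_k(f,g,h_{\FJ})\le0<f^\star$.
\end{proof}

\subsection{The general case}

The next example shows that the hierarchy \eqref{eq:rho} has no dimension-free rate in general, which is why Section \ref{sec:general} changes the relaxation.
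It uses approximate solutions that escape to infinity, as in the lower bound of Grigoriev and Vorobjov \cite{gv}.
The device of Remark \ref{rem:lift} keeps the number of constraints fixed.

\begin{theorem}\label{theo:low.n}
For every $n\ge6$, there is an instance of \eqref{eq:pop} with $m=7$ such that $S(g)\ne\emptyset$, $f$ vanishes on $S(g)$, and $\rho_k(f,\Pi g,h_{\FJ})=-\infty$ for all $k\le n-4$.
\end{theorem}
\begin{proof}
Put $p:=n-4$.
Use the variables $y_1,\dots,y_{p-1},\theta,\zeta,b,c,w$ and the constants $y_0:=1$, $y_p:=0$.
Let $f:=-\theta\zeta$ and
\begin{gather*}
g_1=-g_2:=b-\sum_{i=0}^{p-1}y_iy_{i+1}\,,\qquad g_3=-g_4:=c-\sum_{i=1}^{p-1}y_i^2\,,\qquad g_5=-g_6:=w-\theta^2\,,\\
g_7:=-(c-2\theta b+w+wc)\,.
\end{gather*}
Where $g_1,\dots,g_6$ vanish, we have $g_7=-\sum_{i=0}^{p-1}(y_{i+1}-\theta y_i)^2$.
On $S(g)$ this forces $0=y_p=\theta^p$, so $f=0$ there.
The origin belongs to $S(g)$.

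Fix $M>0$.
For $0<\theta<1$, put $y_i=\theta^i$ for $1\le i<p$ and $\zeta=M/\theta$, and choose $b,c,w$ so that $g_1,\dots,g_6$ vanish.
Let $\lambda_1=\lambda_2=1/\sqrt2$, and let all other multipliers be zero.
Along this curve, $h_{\FJ}=0$, $f=-M$, and $g_7=-\theta^{2p}$.
All coordinates are $O(1/\theta)$ as $\theta\to0$.

A certificate of order $k\le p$ for $f-\gamma$ restricts on the curve to
\[
-M-\gamma=\sigma_0-\theta^{2p}\sigma_7\,,
\]
where $\sigma_0\ge0$ and $\sigma_7=O(\theta^{2-2k})$.
Letting $\theta\to0$ gives $\gamma\le-M$.
Since $M$ is arbitrary, no such certificate exists.
\end{proof}

\begin{remark}
The instances of Theorem \ref{theo:low.n} satisfy the assumptions of \cite[Theorem 7]{maicomplexity}, since $f$ is constant on $S(g)$.
Nevertheless, an exact relaxation of the form \eqref{eq:rho} for them involves a Gram matrix of size exponential in $n$.
The program \eqref{eq:sdp} is exact for them and has polynomial size.
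\end{remark}

\end{document}
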